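# On exact recovery in graph-based semantic parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph-based semantic parser of Petit and Corro (2023) replaces an NP-hard decoding problem with a linear relaxation. We ask whether this relaxation tolerates as much noise in the weights as exact decoding does. Suppose that a sentence has $n$ words and that arc weights are independent standard Gaussians, increased by $\tau\sqrt{\log n}$ on the gold arcs. Decoding without the grammar recovers the gold parse above the sharp threshold $\tau=2\sqrt2$. Exact decoding with the grammar lowers the threshold to $2$, which is optimal. If predicates take at most $d$ arguments of the same type, we prove that the relaxation succeeds above

$$\tau_d=\frac{2(d-1)\sqrt{2d^2+1}+\sqrt{2d^2+2}}{d^2},$$

and that this constant is exact for grammars with $d$-ary coordination. For binary coordination it equals $(6+\sqrt{10})/4$, so the relaxation is strictly weaker than exact decoding. Adding $O(n^2)$ inequalities closes the gap for every grammar.

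## 1 Introduction

A semantic parser maps a sentence to a program. In the graph-based approach of Petit and Corro (2023), predicates and entities are anchored on words, arcs link predicates to their arguments, and a typed grammar specifies which structures are well formed. Finding the best structure is NP-hard, so their parser solves a linear relaxation and rounds the solution when it is fractional. Rounding matters little in their experiments: omitting it costs at most 3.2 points of exact match accuracy. Linear relaxations are similarly effective in syntactic parsing (Martins et al., 2009; Koo et al., 2010).

Worst-case complexity does not explain this behavior, because trained weights are a noisy indication of a gold parse. From this viewpoint the grammar acts as an error-correcting code: an incorrect arc with a high weight is harmless unless it extends to a competitive parse. A relaxation also admits fractional extensions, so it may correct fewer errors.

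We determine how much of the correcting power of the grammar survives the relaxation. The answer depends on repeated argument types. Under the relaxed constraints, half of a predicate with two arguments of the same type can support one whole argument. Iterating this operation attaches a spurious arc to the root at a bounded total cost. We compute exactly when this becomes profitable, and we prove that no other fractional solution becomes profitable earlier.

The results are the following:

- With Gaussian noise, the grammar halves the squared signal-to-noise ratio needed for exact recovery.
- The relaxation of Petit and Corro has an explicit sharp threshold on grammars with coordination. It loses part of this gain for binary coordination, and all of it as the arity grows.
- A tightened relaxation reaches the information-theoretic threshold for every grammar. Its guarantee also covers non-Gaussian weights that are not identically distributed.
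- This guarantee extends to latent anchoring and to arc weights that are shared between tags.

## 2 Semantic parsing with noisy weights

**Notations and definitions.** A grammar consists of finite sets of tags $E$ and types $T$, a type for each tag, and numbers $f_{\rm Args}(e,t)$ giving how many arguments of type $t$ the tag $e$ requires. Tags without arguments are entities, and the others are predicates. The *multiplicity* of the grammar is $d=\max_{e,t}f_{\rm Args}(e,t)$, which we assume is at least 1.

A *coordinator* is a predicate of some type $t$ that takes $d\ge2$ arguments of type $t$ and no others, where $t$ is also the type of an entity. The GeoQuery predicate `intersection_river`, with the entity `river_all`, illustrates the case $d=2$.

Throughout, the grammar is fixed and $n\to\infty$. An event holds with high probability (w.h.p.) if its probability tends to 1. We write $[z]_+=\max(z,0)$.

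### 2.1 Mathematical program

We use the extended graph of Petit and Corro (2023). It has a root $0$ and a cluster $\overline V_j=V_j\cup\{\bar j\}$ for each word $j$. The set $V_j$ contains one *tagged* vertex per tag, and $\bar j$ represents the absence of a tag. The root has an arc to every other vertex, and we call $0\to\bar j$ a *null arc*. There is an arc $u\to v$ between tagged vertices of different words whenever $u$ requires an argument of the type of $v$. Arcs that are ill typed are omitted, since the grammar forces them to zero.

Let $\sigma^-(U)$ be the set of arcs entering a vertex set $U$ from outside. The constraints on vertex variables $x$ and arc variables $y\ge0$ are

$$\sum_{a\in\sigma^-(\overline V_j)}y_a=1\qquad\text{for every word }j,\tag{1}$$

$$\sum_{a\in\sigma^-(\bigcup_{j\in J}\overline V_j)}y_a\ge1\qquad\text{for every nonempty set }J\text{ of words},\tag{2}$$

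$$x_v=\sum_{a\in\sigma^-(\{v\})}y_a\qquad\text{for every }v\neq0,\tag{3}$$

$$\sum_{v\text{ tagged}}y_{0\to v}=1,\tag{4}$$

$$\sum_{v\text{ of type }t}y_{u\to v}=x_u\,f_{\rm Args}(u,t)\qquad\text{for every tagged }u\text{ and }t\in T.\tag{5}$$

Their integer solutions are the *parses*. A parse has $n$ arcs. It consists of an abstract syntax tree (AST) anchored on some *content* words, together with the null arcs of the remaining *null* words.

Every parse also satisfies

$$\sum_{v\in V_j}y_{u\to v}\le x_u\qquad\text{for every tagged }u\text{ and every word }j,\tag{6}$$

because a word has one incoming arc and an unselected vertex has no outgoing arc. These inequalities are analogous to those of the strong formulation of facility location (Balinski, 1965).

By (3), vertex weights can be moved onto incoming arcs, so we take the objective to be $\phi^\top y$. Section 5 treats vertex weights that carry their own noise. We compare four decoders:

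| Decoder | Feasible set |
|---|---|
| (MSA), the maximum spanning arborescence | integer solutions of (1)–(3) |
| (ILP), exact decoding | integer solutions of (1)–(5) |
| (LP), the relaxation of Petit and Corro | real solutions of (1)–(5) |
| (LP+), the tightened relaxation | real solutions of (1)–(6) |

### 2.2 Noise model and thresholds

Fix a gold parse $y^*$. In the *Gaussian model*,

$$\phi_a=\theta y_a^*+\xi_a,\qquad\theta=\tau\sqrt{\log n},$$

where the $\xi_a$ are independent standard Gaussians and $\tau>0$ is constant.

A decoder *recovers* $y^*$ if $y^*$ is its unique optimum. It has *threshold* $\tau^*$ if it recovers $y^*$ w.h.p. for every $\tau>\tau^*$, and w.h.p. has a feasible solution of strictly larger weight than $y^*$ for every $\tau<\tau^*$. Put

$$C_1=2\sqrt{2d^2+1},\qquad C_2=\sqrt{2d^2+2},\qquad\tau_d=\frac{(d-1)C_1+C_2}{d^2}.$$

**Theorem 1.** *Fix $c>0$ and any sequence of gold parses with at least $cn$ content words. In the Gaussian model:*

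1. *(MSA) has threshold $2\sqrt2$.*
2. *(ILP) and (LP+) have threshold $2$. If $\tau<2$ and the gold parse is drawn uniformly among those with a given tagging of the words, every estimator finds it with probability $o(1)$.*
3. *(LP) recovers $y^*$ w.h.p. if $\tau>\tau_d$. Its threshold is exactly $\tau_d$ if $d=1$, or if the grammar has a coordinator and $y^*$ has at least $cn$ null words.*

Appendix A assembles the proof from the results of the next two sections. The first values are $\tau_1=2$, $\tau_2=(6+\sqrt{10})/4\approx2.291$ and $\tau_3\approx2.434$, and $\tau_d\to2\sqrt2$ as $d\to\infty$.

Under the last hypothesis of the theorem, the range $2<\tau<\tau_d$ separates the two relaxations. There, w.h.p., the best parse is the gold one and (LP+) certifies it, while every optimum of (LP) is fractional.

## 3 Optimal recovery by linear programming

None of our recovery guarantees for relaxations uses the connectivity constraints (2). They therefore hold for linear programs with $O(n^2)$ variables and constraints.

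### 3.1 Groups and owners

Let $a_j^*$ be the gold arc entering word $j$, and call all non-gold arcs *competing*. We partition the words into *groups* of size at most $d$. Content words with the same gold parent and the same gold type form a group. In particular, the word carrying the root of the AST is alone in its group. Each null word is also alone in its group.

For a solution $y$, define the deficits

$$\delta_j=1-y_{a_j^*},\qquad\lambda_g=\sum_{j\in g}\delta_j,\qquad\Delta=\sum_g\lambda_g.$$

By (1), $\Delta=0$ only if $y=y^*$. Here and below, sums over $a$ range over competing arcs unless otherwise indicated. We have

$$\phi^\top(y-y^*)=\sum_ay_a\phi_a-\sum_j\delta_j\phi_{a_j^*}.\tag{7}$$

The *target* $h(a)$ of a competing arc is the group of the word it enters. Its *owner* $o(a)$ is a group that must incur a deficit for the arc to be used:

- If $a$ goes from a gold tagged vertex $u$ to a vertex of type $t$, its owner is the group of gold children of $u$ of type $t$.
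- If $a$ goes from $0$ to a tagged vertex, its owner is the group of the root of the AST.
- If $a$ leaves a non-gold vertex of word $i$, or is the null arc of $i$, its owner is the group containing $i$.

**Lemma 1.** *If $y\ge0$ satisfies (1) and (3)–(5), then $\sum_{h(a)=g}y_a=\lambda_g$ for every group $g$, and $y_a\le d\lambda_{o(a)}$ for every competing arc $a$. If (6) also holds, then $y_a\le\lambda_{o(a)}$. At most $K=d(|E|+1)(d|E|+2)$ competing arcs have a given owner and a given target.*

The proof is given in Appendix A.

### 3.2 A budget for the noise

Draw each competing arc from its owner to its target. This gives a directed graph on at most $n$ groups. Its largest weights are too large to be charged to one group, since they are the extremes of about $n^2$ variables. The next lemma splits every weight between its two ends so that all groups stay within a common budget, barely larger than $\log n$.

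**Lemma 2.** *Consider a directed graph with $N$ nodes and at most $K\ge1$ arcs from any node to any node, loops included. Attach independent real random variables $s_a$ to its arcs and $\ell_g$ to its nodes, with $\mathbb E e^{s_a}\le1$ and $\mathbb E e^{\ell_g}\le K$. For every $L$, with probability at least $1-8eK^3Ne^{-L}$, there are numbers $u_g\le L$ such that*

$$u_g=\ell_g+\sum_{a:g\to h}[s_a+u_h-L]_+\qquad\text{for every }g.\tag{8}$$

Appendix A contains the proof. One can read $u_g$ as the amount spent by $g$. The remainder $L-u_g$ is deducted from every arc entering $g$, and the owner of that arc pays any excess.

### 3.3 Recovery guarantee

**Theorem 2.** *Let $y^*$ be any parse. Suppose that the arc weights are independent, that $\mathbb E e^{\phi_a}\le\rho_0$ for competing arcs, and that $\mathbb E e^{-\phi_a}\le\rho_1$ for gold arcs. Then (LP+) recovers $y^*$ with probability at least $1-60K^3n\rho_0\rho_1$. If $d=1$, the same holds for (LP).*

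The theorem follows from the two lemmas by a short computation. Set $\alpha=-\log(\rho_0\rho_1)$ and apply Lemma 2 with

$$s_a=\phi_a-\log\rho_0,\qquad\ell_g=\max_{j\in g}(-\phi_{a_j^*})-\log\rho_1,\qquad L=\alpha-1.$$

It fails with probability at most $8e^2K^3n\rho_0\rho_1$, and $8e^2<60$. Otherwise, put $w_a=[s_a+u_{h(a)}-L]_+$, so that $s_a\le w_a+L-u_{h(a)}$. For every feasible $y$, equation (7), Lemma 1 and equation (8) give in turn

$$\begin{aligned}
\phi^\top(y-y^*)&\le\sum_ay_as_a+\sum_g\lambda_g\ell_g-\alpha\Delta\\
&\le\sum_g\lambda_g\Big(\sum_{o(a)=g}w_a+L-u_g+\ell_g\Big)-\alpha\Delta\\
&=(L-\alpha)\Delta=-\Delta.
\end{aligned}$$

This is negative unless $y=y^*$, which proves the theorem.

**Gaussian weights.** Rescaling the weights by $\theta/2$ does not change the optima and gives $\rho_0\rho_1=e^{-\theta^2/4}$. Hence (LP+) succeeds w.h.p. as soon as $\theta^2-4\log n\to\infty$.

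**Likelihood ratios.** Suppose that independent observations on gold and competing arcs have mutually absolutely continuous laws $P$ and $Q$. With weights $\frac12\log(dP/dQ)$, the parameter $\alpha$ is the Rényi divergence $-2\log\int\sqrt{dP\,dQ}$. The condition for recovery becomes $\alpha-\log n\to\infty$.

## 4 Threshold of the original relaxation

In this section we work in the Gaussian model with $d\ge2$.

### 4.1 Folded parses

Suppose that the grammar has a coordinator. Choose distinct null words $i_0,\dots,i_k$. Let $v_0$ be the vertex of $i_0$ tagged with an entity of the coordinator's type. For $j\ge1$, let $v_j$ be the coordinator vertex of $i_j$. Write $a_j=v_{j+1}\to v_j$ for $j<k$, and $a_k=0\to v_k$.

A *folded parse* is obtained from $y^*$ by two changes:

1. For each $j$, give $a_j$ the value $d^{-j}$ and the null arc of $i_j$ the value $1-d^{-j}$.
2. For each content word, give its gold arc the value $1-d^{-k}$ and its null arc the value $d^{-k}$.

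For $d=2$, the new arcs form the chain

$$0\xrightarrow{\,2^{-k}\,}v_k\longrightarrow\cdots\xrightarrow{\,1/4\,}v_2\xrightarrow{\,1/2\,}v_1\xrightarrow{\,1\,}v_0.$$

It represents a complete $d$-ary AST, taken with coefficient $d^{-k}$, with each level placed on a single word.

A folded parse is feasible for (LP). Constraints (1) and (4) are immediate, and (3) defines $x$. Constraint (5) holds because the gold AST is scaled uniformly and each $v_j$ with $j\ge1$ sends $d$ times what it receives. The support is acyclic on words, so every nonempty set of words has a member whose entire incoming value comes from outside the set. This gives (2). The chain violates (6).

The words $i_0,i_1$ can be chosen among about $n^2$ pairs, and each later word among about $n$ candidates. In units of $\sqrt{\log n}$, good choices collect an amount of noise approaching

$$\frac{C_1}{d}+\sum_{j\ge2}\frac{C_2}{d^j}=\frac{d}{d-1}\,\tau_d,$$

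while the lost signal approaches $\frac d{d-1}\tau$. Appendix A makes this comparison rigorous.

**Theorem 3.** *If the grammar has a coordinator, $y^*$ has at least $cn$ null words and $\tau<\tau_d$, then w.h.p. some folded parse has larger weight than $y^*$.*

### 4.2 Matching upper bound

**Theorem 4.** *For every grammar of multiplicity $d\ge2$ and every sequence of gold parses, (LP) recovers $y^*$ w.h.p. if $\tau>\tau_d$.*

The proof must handle all fractional solutions, including those that branch, contain cycles or rearrange the gold AST. We apply Lemma 2 to the squared noise, which divides a unit budget at each group into three shares. The following inequality then makes the total gain telescope.

**Lemma 3.** *For $d\ge2$, there is a convex function $\chi:[0,1]\to[0,\infty)$ with $\chi(0)=0$ such that*

$$\sqrt{2(\beta+b)}+\sqrt{2m}-\tau_d\le\chi(\beta)-d\,\chi(\beta')\tag{9}$$

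*whenever $\beta,b,m,\beta'\in[0,1]$ and $b+m+\beta'=1$.*

Both proofs are in Appendix A.

## 5 Extensions

**Latent anchoring.** In weakly supervised training, the AST is known and its anchors must be inferred. The relaxation of Petit and Corro (2023) takes convex combinations of tag-preserving maps from the AST to the graph, not necessarily injective, and requires each word to be used at most once on average. We assign the unused part of each word to its null arc, whose weight counts in the objective as for any parse.

**Corollary 1.** *In the Gaussian model, the anchoring relaxation recovers $y^*$ w.h.p. if $\tau>\tau_d$. With (6), it does so if $\tau>2$. If the AST has at least $cn$ leaves and $\tau<2$, then w.h.p. another anchoring of the same AST has larger weight.*

For such ASTs, knowing the gold program does not lower the threshold.

**Shared weights.** A network may score pairs of words and tags separately. In the *shared model*, all arcs from a given word, or from the root, to the tagged vertices of another given word have a common weight. Each null arc and each non-root vertex has a weight of its own. A weight is gold if the gold parse uses it, and competing otherwise.

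**Theorem 5.** *If the weights of the shared model are independent and satisfy the moment bounds of Theorem 2, then (LP+) recovers $y^*$ with probability $1-O(n\rho_0\rho_1)$.*

These two results are also proved in Appendix A.

## 6 Related work

**Planted structures.** The closest result is due to Bagaria et al. (2020). They prove that the fractional 2-factor relaxation recovers a hidden undirected Hamiltonian cycle when $\alpha-\log n\to\infty$, and that this is information-theoretically optimal under mild assumptions. Our noise model is adapted from theirs. The constants $2$ and $2\sqrt2$ already occur in their Gaussian results, the latter as a guarantee for greedy methods.

Their proof relies on half-integrality of the vertices of the polytope, and they report that their explicit dual certificates do not reach the optimal threshold. Theorem 2 reaches the same condition when the hidden object is a branching tree of unknown shape, tags and vertex set, under any typed valency grammar. It uses no description of the vertices, and Lemma 2 plays the role of a dual certificate at the optimal threshold. To our knowledge, the threshold $\tau_d$ has no counterpart in earlier work.

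Moharrami et al. (2025) and Chen et al. (2026) study the fraction of a planted spanning tree that can be recovered, without grammar constraints. Hou and Liu (2026) study recovery thresholds for hidden weighted sparse graphs.

**Relaxations in structured prediction.** Meshi et al. (2019) show that training with a relaxation encourages integrality, and that tightness generalizes to test data. Globerson et al. (2015) analyze approximate recovery of a labeling from noisy observations. Our results complement these by locating the noise level at which one particular parsing relaxation stops being tight.

Folded parses resemble the pseudocodewords of linear programming decoding (Feldman et al., 2005). Fractional solutions with geometrically decreasing values appear there in the canonical completion of Koetter and Vontobel (2003).

## 7 Conclusion

We compared exact and relaxed semantic parsing under noisy weights. Although exact decoding is NP-hard, a linear program of quadratic size attains its recovery threshold for every grammar. The relaxation of Petit and Corro does so when no argument type is repeated, and has the larger threshold $\tau_d$ in the presence of a coordinator and linearly many null words. The missing constraints are linear inequalities, a form their smoothing method already accepts.

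The analysis is asymptotic and assumes independent noise, which a neural network does not produce. We have not measured the effect of (6) on trained parsers. Our negative result concerns the relaxation itself, and rounding may still return the gold parse below $\tau_d$. For grammars with $d\ge2$ and no coordinator, we only show that (LP) fails below $2$ and succeeds above $\tau_d$.

## References

- V. Bagaria, J. Ding, D. Tse, Y. Wu and J. Xu. 2020. Hidden Hamiltonian cycle recovery via linear programming. *Operations Research*, 68(1). arXiv:1804.05436.
- M. L. Balinski. 1965. Integer programming: Methods, uses, computations. *Management Science*, 12(3).
- Z. Chen, S. Dhara and A. Lonkar. 2026. Improved recovery of planted spanning trees and perfect matchings via noisy maximum likelihood. arXiv:2612.03335.
- J. Feldman, M. J. Wainwright and D. R. Karger. 2005. Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory*, 51(3).
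- A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. 2015. How hard is inference for structured prediction? In *ICML*.
- Z. Hou and J. Liu. 2026. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335.
- R. Koetter and P. O. Vontobel. 2003. Graph-covers and iterative decoding of finite length codes. In *International Symposium on Turbo Codes and Related Topics*.
- T. Koo, A. M. Rush, M. Collins, T. Jaakkola and D. Sontag. 2010. Dual decomposition for parsing with non-projective head automata. In *EMNLP*.
- A. F. T. Martins, N. A. Smith and E. P. Xing. 2009. Concise integer linear programming formulations for dependency parsing. In *ACL-IJCNLP*.
- O. Meshi, B. London, A. Weller and D. Sontag. 2019. Train and test tightness of LP relaxations in structured prediction. *JMLR*, 20(13).
- M. Moharrami, C. Moore and J. Xu. 2025. The planted spanning tree problem. arXiv:2502.08790.
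- A. Petit and C. Corro. 2023. On graph-based reentrancy-free semantic parsing. *TACL*, 11. arXiv:2302.07679.

## A Proofs

Write $\omega=\sqrt{\log n}$. We use four standard facts:

- For fixed $z>0$, a standard Gaussian exceeds $z\omega$ with probability $n^{-z^2/2+o(1)}$.
- A binomial variable whose mean tends to infinity is w.h.p. at least half its mean.
- The maximum of $\Theta(n)$ independent standard Gaussians is $(\sqrt2+o(1))\omega$ w.h.p.
- W.h.p., $|\xi_a|\le3\omega$ for all $O(n^2)$ arcs.

### Proof of Lemma 1

The equality follows from (1), and (1) and (3) give $x_u\le1$.

Let $g$ be the group of children of type $t$ of a gold vertex $u$. By (5), the arcs from $u$ to vertices of type $t$ have total value at most $|g|$. The gold ones contribute $|g|-\lambda_g$, so each competing one has value at most $\lambda_g$. The same argument applies to arcs from the root to tagged vertices, using (4).

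A competing null arc of word $i$ has value at most $\delta_i$. If $u$ is a non-gold tagged vertex of $i$, then $x_u\le\delta_i$. An arc leaving $u$ thus has value at most $d\delta_i$ by (5), and at most $\delta_i$ under (6).

Finally, an arc with a given target ends at one of at most $d(|E|+1)$ vertices. An arc owned by $g$ starts at the root, at the gold parent of $g$, or at one of at most $d|E|$ tagged vertices of the words of $g$. ∎

### Proof of Lemma 2

Put $\varepsilon=Ne^{-L}$. We may assume $8eK^2\varepsilon\le1$, since otherwise the claim is empty. For an acyclic set $F$ of arcs, which in particular has no loops, define recursively

$$u_g^F=\ell_g+\sum_{a:g\to h,\ a\in F}(s_a+u_h^F-L).\tag{10}$$

We bound these numbers for all $F$ simultaneously, and then choose $F$ so that (8) holds.

**Frames.** A *frame* $B$ is an arborescence in the graph, not necessarily spanning, with an order on the children of each node. List its nodes in postorder as $g_0,\dots,g_k$, so that $g_k$ is its root. There are at most $N(4KN)^k$ frames with $k$ arcs.

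A *completion* of $B$ consists of its arcs and any set of further arcs $g_i\to g_j$ with $j<i$. Every completion $F$ is acyclic. Call it *light* if $\sum_{j<k}\exp(u^F_{g_j}-L)\le1/K$, and put

$$W(B)=\sum_{F\text{ light completion of }B}\exp(u^F_{g_k}).$$

We claim that

$$\mathbb E\,W(B)\le(eK)^{k+1}e^{-Lk}.\tag{11}$$

Expanding (10) along the arcs of $B$ only gives $\exp(u^F_{g_k})=\prod_{i=0}^kX_i$, where

$$X_i=e^{\ell_{g_i}}\prod_{a\in B\text{ leaving }g_i}e^{s_a-L}\prod_{a:g_i\to h,\ a\in F\setminus B}e^{s_a+u_h^F-L}.$$

Let $I_i$ be the indicator of $\sum_{j<i}\exp(u^F_{g_j}-L)\le1/K$. Let $W_i$ be the sum of $I_iX_0\cdots X_i$ over all choices of further arcs leaving $g_0,\dots,g_i$. Thus $W_k=W(B)$, and $\mathbb EW_0\le K$.

For $i\ge1$, condition on the variables attached to $g_0,\dots,g_{i-1}$ and to the arcs leaving these nodes, and fix the choices of further arcs at these nodes. This determines $I_i$, as well as $X_j$ and $u^F_{g_j}$ for $j<i$. Let $c_i$ be the number of children of $g_i$ in $B$. If $I_i=1$, independence shows that the sum of $X_i$ over the choices at $g_i$ has conditional expectation at most

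$$Ke^{-Lc_i}\prod_{j<i}\big(1+e^{u^F_{g_j}-L}\big)^K\le eK\,e^{-Lc_i}.$$

Since $I_i\le I_{i-1}$, we obtain $\mathbb EW_i\le eKe^{-Lc_i}\,\mathbb EW_{i-1}$. As $\sum_{i\ge1}c_i=k$, this proves (11).

**A good event.** Let $D(B)$ be the set of all arcs from a node of $B$ to its root, including loops at the root. No completion uses these arcs, so their variables are independent of $W(B)$. Define

$$Z=\sum_Be^{-L}\,W(B)\Big(1+\sum_{a\in D(B)}e^{s_a}\Big).$$

By (11),

$$\mathbb EZ\le eK\varepsilon\sum_{k\ge0}(4eK^2\varepsilon)^k\big(1+K(k+1)\big)\le8eK^2\varepsilon.$$

By Markov's inequality, $Z<1/K$ with probability at least $1-8eK^3\varepsilon$. Assume from now on that this holds.

**Bounds for every acyclic set.** Let $F$ be acyclic. A depth-first search of $F$ from a node $g$ produces a frame $B_g$ on the nodes reachable from $g$. In an acyclic graph, every arc leads to a node that finishes earlier in the search. The arcs of $F$ leaving the nodes of $B_g$ therefore form a completion of $B_g$, with the same values (10) as $F$ on these nodes.

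All these completions are light, by induction in reverse topological order. Indeed, each node $h\ne g$ of $B_g$ satisfies $\exp(u_h^F-L)\le e^{-L}W(B_h)$ by the induction hypothesis. The frames $B_h$ have distinct roots, so these terms sum to at most $Z<1/K$.

It follows that $\exp(u_g^F)\le W(B_g)$ for every $g$. Since $Z<1$, we conclude that

- (a) $u_g^F<L$;
- (b) $s_a+u_g^F-L<0$ for every arc $a$ that enters $g$ from a node reachable from $g$ in $F$, including $g$ itself.

**Choice of $F$.** Take an acyclic $F$ maximizing $\sum_gu_g^F$. For an arc $a:g\to h$, consider the term $s_a+u_h^F-L$.

If $a\in F$ and the term is negative, deleting $a$ increases $u_g^F$ and decreases no other value. If $a\notin F$ and the term is positive, then (b) shows that $g$ is not reachable from $h$. Adding $a$ then preserves acyclicity, increases $u_g^F$ and decreases no other value. Both cases contradict maximality.

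Thus $F$ contains every arc with a positive term and no arc with a negative term. Equation (10) becomes (8), and (a) gives $u_g\le L$. ∎

### Proof of Theorem 3

Fix $\varepsilon\in(0,1)$ and an integer $k_0\ge2$, and let $k=\lceil2\log_2n\rceil$. Split the null words into disjoint pools $U_0,\dots,U_{k_0+1}$, each of size $\Theta(n)$. Write $\zeta_i=-\xi_{0\to\bar i}$. The changes on content words contribute $O(n\omega d^{-k})=o(1)$ w.h.p., so every folded parse satisfies

$$\phi^\top(y-y^*)=\sum_{j=0}^kd^{-j}\big(\xi_{a_j}+\zeta_{i_j}-\theta\big)+o(1).\tag{12}$$

**The first two words.** Let $z=4d(1-\varepsilon)/C_1$. Then

$$z^2/2<1,\qquad\tfrac12z^2(2+d^{-2})=2(1-\varepsilon)^2.$$

W.h.p., at least $n^{1-z^2/2-o(1)}$ words of $U_0$ have $\zeta_i\ge z\omega$, and at least $n^{1-z^2/(2d^2)-o(1)}$ words of $U_1$ have $\zeta_i\ge z\omega/d$.

Each pair of such words determines its own arc $a_0$. The noises on these arcs are independent of one another and of the $\zeta_i$. The expected number of pairs with $\xi_{a_0}\ge z\omega$ is at least $n^{2-2(1-\varepsilon)^2-o(1)}$, so w.h.p. one exists. For this pair,

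$$\zeta_{i_0}+\xi_{a_0}+\zeta_{i_1}/d\ \ge\ z(2+d^{-2})\omega=(1-\varepsilon)C_1\omega/d.$$

**The later words.** For $j=2,\dots,k_0$ in turn, choose $i_j\in U_j$ to maximize $\xi_{a_{j-1}}+\zeta_{i_j}/d$. Given the earlier choices, these are $\Theta(n)$ independent centered Gaussians of variance $1+d^{-2}$. Their maximum is w.h.p. at least $(1-\varepsilon)C_2\omega/d$, and it occurs in (12) with coefficient $d^{-(j-1)}$.

Take the remaining words arbitrarily from the last pool. The noise terms not yet counted contribute $O(d^{-k_0}\omega)$, with an implied constant independent of $k_0$. Altogether,

$$\frac{\phi^\top(y-y^*)}{\omega}\ge\frac d{d-1}\big((1-\varepsilon)\tau_d-\tau\big)-O(d^{-k_0})-o(1).$$

This is positive for small $\varepsilon$ and large $k_0$. ∎

### Proof of Lemma 3

Put $p=C_1/(4d)$, $q=C_2/(2d)$ and $H=C_1-(d+1)\tau_d$. Then $p,q\in[1/\sqrt2,1]$, and substitution gives

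$$2dp+\frac dp+\frac1{2dp}=C_1,\qquad dq+\frac d{2q}+\frac1{2dq}=C_2,\qquad C_2+dH-\tau_d=H.\tag{13}$$

Define

$$\chi_0(\beta)=p\beta+p+\frac1p-\tau_d,\qquad\chi_1(\beta)=q\beta+\frac1{2q}+H,\qquad\chi=\max(0,\chi_0,\chi_1).$$

The function $\chi$ is convex and nonnegative.

**The value at zero.** Since $C_1\ge2\sqrt2\,d$ and $C_2\ge\sqrt2\,d$,

$$\tau_d\ge\sqrt2\,(2-1/d)\ge3/\sqrt2\ge p+1/p.$$

Hence $\chi_0(0)\le0$.

The bounds $C_1\le2\sqrt2\,(d+\frac1{4d})$ and $C_2\le\sqrt2\,(d+\frac1{2d})$ give $\tau_d<2\sqrt2$. For $d\ge3$ it follows that

$$H=\frac{\tau_d-C_2}{d-1}\le-\sqrt2\,\frac{d-2}{d-1}\le-\frac1{\sqrt2}.$$

For $d=2$, we have $H=(6-3\sqrt{10})/4<-1/\sqrt2$. As $1/(2q)\le1/\sqrt2$, we get $\chi_1(0)\le0$, and so $\chi(0)=0$.

**The inequality.** Let $Y=\sqrt{2(\beta+b)}+\sqrt{2m}+d\chi(\beta')-\tau_d$. We must show $Y\le\chi(\beta)$. We bound each square root by $\sqrt{2X}\le rX+1/(2r)$, which holds for every $r>0$.

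If $\chi(\beta')=0$, take $r=p$ for both roots. Then

$$Y\le p(\beta+b+m)+\frac1p-\tau_d\le\chi_0(\beta).$$

If $\chi(\beta')=\chi_0(\beta')$, take $r=q$ for the first root and $r=dp$ for the second. Using $q\le dp$, $b+m+\beta'=1$ and (13),

$$Y\le q\beta+\frac1{2q}+2dp+\frac dp+\frac1{2dp}-(d+1)\tau_d=\chi_1(\beta).$$

If $\chi(\beta')=\chi_1(\beta')$, take $r=q$ and $r=dq$. In the same way,

$$Y\le q\beta+\frac1{2q}+dq+\frac d{2q}+\frac1{2dq}+dH-\tau_d=\chi_1(\beta).\qquad∎$$

### Proof of Theorem 4

Let $\eta=1/\log n$ and $\gamma=\frac12\log\log n$. A standard Gaussian $\xi$ satisfies $\mathbb E\exp((1-\eta)\xi^2/2)=e^\gamma$. We may therefore apply Lemma 2 to the graph of owners and targets with

$$s_a=\tfrac{1-\eta}2\,\xi_a^2-\gamma,\qquad\ell_g=\tfrac{1-\eta}2\max_{j\in g}\xi_{a_j^*}^2-\gamma,\qquad L=\log n+\gamma.$$

It succeeds with probability $1-O(e^{-\gamma})=1-o(1)$. Put $\Lambda=L+2\gamma$ and define the nonnegative numbers

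$$b_g=\frac{L-u_g+\gamma}{\Lambda},\qquad m_g=\frac{\ell_g+\gamma}{\Lambda},\qquad\beta_a=\frac{[s_a+u_{h(a)}-L]_+}{\Lambda},\qquad\beta'_g=\sum_{o(a)=g}\beta_a.$$

Equation (8) says that $b_g+m_g+\beta_g'=1$. With $R=\sqrt{\Lambda/(1-\eta)}=(1+o(1))\omega$, the definitions also give

$$|\xi_a|\le R\sqrt{2(\beta_a+b_{h(a)})},\qquad|\xi_{a_j^*}|\le R\sqrt{2m_g}\quad\text{for }j\in g.$$

Let $y$ be feasible. By (7), the equality in Lemma 1, and (9),

$$\begin{aligned}
\frac{\phi^\top(y-y^*)+\theta\Delta}{R}-\tau_d\Delta
&\le\sum_ay_a\Big(\sqrt{2(\beta_a+b_{h(a)})}+\sqrt{2m_{h(a)}}-\tau_d\Big)\\
&\le\sum_ay_a\,\chi(\beta_a)-d\sum_g\lambda_g\,\chi(\beta_g').
\end{aligned}$$

A convex function vanishing at zero is superadditive, so $\sum_{o(a)=g}\chi(\beta_a)\le\chi(\beta'_g)$. Since $\chi\ge0$ and $y_a\le d\lambda_{o(a)}$, the last line is at most zero. Hence

$$\phi^\top(y-y^*)\le(R\tau_d-\theta)\Delta.$$

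For $\tau>\tau_d$ and large $n$, this is negative unless $y=y^*$. ∎

### Proof of Theorem 1

**Part 1.** A competing arc beats the gold arc entering the same word with probability at most $e^{-\theta^2/4}=n^{-\tau^2/4}$. If $\tau>2\sqrt2$, a union bound over $O(n^2)$ arcs gives recovery.

Conversely, list the words in a preorder of the gold spanning arborescence of the contracted graph. W.h.p., some word $j$ in the second half has gold noise $-(\sqrt2+o(1))\omega$. Independently, some competing arc from the first half into $j$ has noise at least $(\sqrt2-o(1))\omega$. Its source is not a descendant of $j$, so substituting it for $a_j^*$ is feasible for (MSA). The weight increases if $\tau<2\sqrt2$.

**Part 2.** For $\tau>2$, Theorem 2 gives recovery by (LP+), and hence by (ILP).

Let $\tau<2$. Choose a set $S$ of $\Omega(n)$ non-root vertices of the gold AST that have the same type and pairwise distinct parents. Write $\mathrm{pa}(v)$ for the parent of $v$. We construct $r\in\{2,3\}$ disjoint sets $S_1,\dots,S_r\subseteq S$ of size $\Omega(n)$ with the following property. For all $v_i\in S_i$, replacing the arcs $\mathrm{pa}(v_i)\to v_i$ by the arcs $\mathrm{pa}(v_i)\to v_{i+1}$, with indices modulo $r$, gives a parse. Such an exchange preserves tags and valencies, so only connectivity needs checking.

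- Suppose that some directed path contains at least $|S|/4$ vertices of $S$. Split them into three consecutive blocks of nearly equal size, numbered from the top. The exchange swaps the two middle components left by the deleted arcs, so the result is an arborescence.
- Otherwise, list $S$ in preorder and let $S_2$ be its second half. Let $S_1$ be the first half without the ancestors of the first vertex of $S_2$, so that $|S_1|\ge|S|/4-1$. Descendants are consecutive in preorder, so no vertex of either set is an ancestor of a vertex of the other. The exchange swaps two disjoint subtrees.

Fix $z\in(\tau/2,1)$. W.h.p., we can keep in each $S_i$ the same number $M=n^{1-z^2/2+o(1)}$ of vertices whose gold arc has noise at most $-z\omega$. The new arcs are competing arcs, and distinct ordered pairs of vertices give distinct arcs. Each has noise at least $z\omega$, independently, with probability $\pi=n^{-z^2/2+o(1)}$.

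Let $X$ count the tuples of kept vertices whose $r$ new arcs all have this property. Then $\mathbb EX=(M\pi)^r\to\infty$. Distinct tuples share no new arc if $r=2$ and at most one if $r=3$, so

$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac1{\mathbb EX}+\frac3{M^2\pi}\to0.$$

Thus w.h.p. some exchange gains at least $r(2z-\tau)\omega>0$.

These estimates are uniform over gold parses, and exchanges preserve the tagging. All parses have $n$ arcs, so under the uniform prior in the statement, the posterior probability of $y$ is proportional to $\exp(\theta\phi^\top y)$. The best estimator therefore returns the heaviest parse with the given tagging, and we have shown that it fails w.h.p.

**Part 3.** For $d=1$, recovery follows from Theorem 2 and failure from Part 2. For $d\ge2$, apply Theorems 3 and 4. ∎

### Proof of Corollary 1

The vertex and arc counts of a tag-preserving map of the AST satisfy (3)–(5) on tagged vertices, and so do their convex combinations. Assigning the unused part of each word to its null arc gives (1). The proofs of Theorems 2 and 4 use only these constraints, together with (6) where stated, so both recovery claims follow.

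For the converse, choose $\Omega(n)$ leaves with the same tag and distinct parents, and split them into halves $S_1,S_2$. Exchanging a leaf of $S_1$ with one of $S_2$ preserves the AST. The argument for Part 2 of Theorem 1 applies with $r=2$. ∎

### Proof of Theorem 5

Call the set of arcs sharing a weight a *bundle*, and let its value be the sum of their values. Each word $j$ makes two decisions. Its head decision ranges over its incoming bundles and its null arc, and its tag decision ranges over $\overline V_j$. The values of the options in each decision sum to 1. Let $\delta_j$ and $\kappa_j$ be the deficits of the gold options in the head and tag decisions.

We now form groups of decisions. For a word $i$, the group $g_i$ contains its tag decision, the head decisions of its gold children, and its own head decision if $i$ is null. The group $g_0$ contains the head decision of the root of the AST. Let $\lambda_g$ be the total deficit of group $g$.

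The target of a competing option is the group containing its decision. A competing bundle leaving $i\ge0$ is owned by $g_i$. A competing vertex or null arc of word $i$ is also owned by $g_i$. We check that each competing option has value at most the total deficit of its owner.

- A competing vertex or null arc of word $i$ has value at most $\kappa_i$.
- A competing bundle leaving the root has value at most $\lambda_{g_0}$, by (4).
- By (6), the non-gold vertices of word $i$ together send at most $\kappa_i$ to any one word. If $i$ is null, this bounds all its bundles. Otherwise, suppose its gold vertex has $m$ arguments. That vertex sends $m(1-\kappa_i)$ in total, and at least $1-\delta_j-\kappa_i$ to each gold child $j$. It therefore sends at most $\sum_{j\text{ child of }i}\delta_j$ to all other words together. Every competing bundle leaving $i$ thus has value at most $\lambda_{g_i}$.

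There are $n+1$ groups. Their sizes, and the number of options with a given owner and target, are bounded in terms of the grammar. The competing options with target $g$ have total value $\lambda_g$. These are the only properties used in Section 3.3, so that computation applies with options in place of arcs. ∎
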